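\documentclass{article}
\usepackage{mathtools,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\cA}{\mathcal A}
\newcommand{\Exp}{\textsc{ExpTime}}

\title{Answering Queries over Linear Existential Rules with Transitivity and Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider query entailment under linear tuple-generating dependencies (TGDs) and transitivity assertions, where the TGDs may mention constants. For constant-free rules, atomic queries are decidable in \Exp{} \cite{bbmr} and conjunctive queries are Ackermann-hard \cite{fgm}. We show that one constant makes the problem undecidable, already for a ground atomic query and a fixed multi-head ontology over unary and binary predicates. This ontology has many transitive predicates and uses rule bodies of the form $S(x,x)$. We also show that neither lower bound can be reached with a single transitive predicate: in that case conjunctive query entailment is \Exp-complete, with unbounded arity and any number of constants.
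\end{abstract}

\section{The lower bound}

Baget, Bienvenu, Mugnier and Rocher \cite{bbmr} proved that constant-free linear TGDs with transitivity have decidable entailment for atomic queries, and for conjunctive queries (CQs) under a safety condition. Feier, Gogacz and Murlak \cite{fgm} showed that CQ entailment is Ackermann-hard for multi-head rules over a binary signature, by simulating lossy counter machines. Undecidability is known for the larger class of guarded rules \cite{gpt}, while decidability is regained when transitive predicates are not used as guards \cite{abbv}; see \cite{andrew} for a survey.

Constants are often left out of rules for convenience. Without transitivity nothing is lost, because they can be carried along as extra arguments of every atom. A transitive predicate has no room for extra arguments. We show that one constant is enough to remove the losses from the simulation.

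A \emph{linear TGD} has the form $\alpha\to\exists\bar z\,\beta$, where $\alpha$ is an atom and $\beta$ is a conjunction of atoms. Variables may repeat, as in \cite{bbmr}, and constants may occur. A \emph{LinTrans ontology} is a finite set of linear TGDs and transitivity assertions. CQs are Boolean and are identified with sets of atoms. Entailment $D,\cT\models Q$ refers to all models, finite or infinite. Elements other than constants are \emph{nulls}, and homomorphisms fix constants. We use the standard fact that a homomorphism from an instance to a model of some rules extends to the chase of that instance under those rules.

\begin{theorem}\label{thm:lower}
For every recursively enumerable language $L$ there are a LinTrans ontology $\cT$ over unary and binary predicates, a ground atom $Q$, and a computable map $w\mapsto D_w$ such that
\[ w\in L \iff D_w,\cT\models Q . \]
The rules of $\cT$ mention one constant, and only in their heads. In particular, entailment is undecidable for some fixed $\cT$ and $Q$ of this form.
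\end{theorem}

The theorem makes no claim about decidability for constant-free LinTrans ontologies.

In \cite{fgm}, tokens are transitive atoms. When rules are read backwards, a token survives its use only if it was split beforehand, and nothing forces the split. We store symbols on the vertices of a path instead, and give neighbours different symbols. Losing an edge would then merge two vertices with different symbols, which will be impossible. Computing the symbols requires non-linear rules. We first allow such rules and then eliminate them using the constant. The edges of the path alternate between two transitive predicates, a device familiar from guarded logics \cite{kieronski}.

Fix a Turing machine $M$ for $L$ with one tape, infinite to the right. Assume that it moves its head in every step, never leaves the tape, and enters its accepting state only on cell $0$. A \emph{letter} consists of the content of a cell, the state if the head is there, and the parity of the cell's position. A letter is \emph{accepting} if it contains the accepting state. Let $b_p$ be the blank letter of parity $p\in\{0,1\}$.

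Configurations are infinite words of letters. The steps of $M$ are exactly the applications of finitely many \emph{productions} $\rho=(st\to s't')$. Here $s,s'$ have some parity $p$, called the parity of $\rho$, and $t,t'$ have parity $1-p$.

We use a unary predicate $[s]$ for each letter $s$ and transitive predicates $T_0,T_1,Z$. Let $s_0s_1\ldots$ be the initial configuration on $w$ and let $n=|w|+1$. The database $D_w$ consists of the facts
\[ [s_i](d_i)\ \ (0\le i\le n),\qquad T_{i\bmod 2}(d_i,d_{i+1})\ \ (0\le i<n),\qquad E_{n\bmod 2}(d_n). \]
The rest of the tape is supplied, for $p\in\{0,1\}$, by
\begin{equation}\label{r:tape}
E_p(x)\longrightarrow\exists y\;\; T_p(x,y)\wedge[b_{1-p}](y)\wedge E_{1-p}(y).
\end{equation}
For each production $\rho=(st\to s't')$ of parity $p$ we have
\begin{multline}\label{r:step}
T_p(x,y)\longrightarrow\exists u,v,z\;\; T_{1-p}(x,u)\wedge T_p(u,v)\wedge T_{1-p}(v,y)\wedge Z(x,u)\\
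{}\wedge R^1_\rho(z,x)\wedge R^2_\rho(z,y)\wedge R^3_\rho(u,z)\wedge R^4_\rho(v,z).
\end{multline}
We call a copy of this head a \emph{$\rho$-block on $(x,y)$}. It offers $u,v$ as replacements for $x,y$, whether or not $\rho$ applies. The following non-linear rules give letters to $u,v$ only if it does:
\begin{equation}\label{r:horn}
\begin{gathered}
R^1_\rho(z,x)\wedge[s](x)\to V^1_\rho(z),\qquad R^2_\rho(z,y)\wedge[t](y)\to V^2_\rho(z),\\
V^1_\rho(z)\wedge V^2_\rho(z)\to V_\rho(z),\\
R^3_\rho(u,z)\wedge V_\rho(z)\to[s'](u),\qquad R^4_\rho(v,z)\wedge V_\rho(z)\to[t'](v).
\end{gathered}
\end{equation}

Let $\cA$ be the chase of $D_w$ under \eqref{r:tape}--\eqref{r:horn} and transitivity, built as follows. Stage $0$ is the infinite path $d_0,d_1,\ldots$ given by \eqref{r:tape}. Each later stage adds one block and closes under transitivity, in a fair order. Finally we close under \eqref{r:horn}, which does not trigger the other rules.

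In $\cA$ the element $d_i$ carries only the letter $s_i$. In a $\rho$-block on $(x,y)$, the elements $u,v$ carry exactly $s',t'$ if $x,y$ carry $s,t$, and no letters otherwise. The element $z$ carries no letter and occurs in no $T_p$-atom. So every element carries at most one letter.

\begin{lemma}\label{lem:run}
If $M$ accepts $w$, then some element $e$ of $\cA$ with $e=d_0$ or $Z(d_0,e)$ carries an accepting letter. If any element of $\cA$ carries an accepting letter, then $M$ accepts $w$.
\end{lemma}

\begin{proof}
A \emph{row} is a sequence $e_0,e_1,\ldots$ of elements carrying letters of alternating parity, such that $T_p(e_i,e_{i+1})$ holds for the parity $p$ of the letter of $e_i$.

First, we show that each reachable configuration is spelled by an infinite row with $e_0=d_0$ or $Z(d_0,e_0)$. For the initial configuration take $d_0,d_1,\ldots$. If a production $\rho$ of parity $p$ is applied at positions $i,i+1$, replace $e_i,e_{i+1}$ by the elements $u,v$ of the $\rho$-block on them. These carry the right letters. Transitivity gives $T_{1-p}(v,e_{i+2})$, and also $T_{1-p}(e_{i-1},u)$ if $i>0$, or $Z(d_0,u)$ if $i=0$.

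Second, we show that each finite row spells a factor of a reachable configuration. For rows of length one this gives the second claim.

The union $T_0\cup T_1$ is acyclic, because a block adds a path parallel to an existing edge. When a block of parity $p$ is added on $(x,y)$, no $T_0$-path or $T_1$-path passes through $u$ or $v$. Hence the new $T_0$- and $T_1$-atoms are exactly
\begin{equation}\label{eq:new}
\begin{gathered}
T_p(u,v),\qquad T_{1-p}(e,u)\ \text{ for $e=x$ or $T_{1-p}(e,x)$},\\
T_{1-p}(v,e)\ \text{ for $e=y$ or $T_{1-p}(y,e)$}.
\end{gathered}
\end{equation}
In particular, these relations never change on older elements. We use induction on the first stage that contains all elements of the row. At stage $0$ the row is a segment of $d_0,d_1,\ldots$. Otherwise the stage adds a block for $\rho=(st\to s't')$ on some $(x,y)$, and the row contains $u$ or $v$. Then $x,y,u,v$ carry $s,t,s',t'$. By acyclicity, the row has no repetitions.

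Case 1: The row contains both $u$ and $v$. Then $u$ comes first, by acyclicity, and $v$ follows immediately, by \eqref{eq:new}. If $u$ has a predecessor $e$ in the row, then $e\neq x$, since their parities differ. So $T_{1-p}(e,x)$ by \eqref{eq:new}. Likewise, a successor $e'$ of $v$ satisfies $T_{1-p}(y,e')$. Replacing $u,v$ by $x,y$ thus gives a row of an earlier stage. It spells a factor of a reachable configuration, and applying $\rho$ there yields the word of our row.

Case 2: The row contains only one of them. By \eqref{eq:new}, it ends with $u$ or begins with $v$. Add the other element and use Case 1.
\end{proof}

We now make the rules \eqref{r:horn} linear. Let $c$ be a fresh constant. A rule $A(x)\wedge A'(x)\to A''(x)$ is replaced by
\begin{equation}\label{r:and}
A(x)\to S(x,c),\qquad A'(x)\to S(c,x),\qquad S(x,x)\to A''(x).
\end{equation}
A rule $R(x,y)\wedge A(y)\to A'(x)$ is replaced by
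\begin{equation}\label{r:ex}
\begin{gathered}
R(x,y)\to S(c,x)\wedge S(x,y)\wedge\mathit{Src}(x),\qquad A(y)\to S(y,c),\\
S(x,x)\to\mathit{Cyc}(x),\qquad \mathit{Src}(x)\wedge\mathit{Cyc}(x)\to A'(x),
\end{gathered}
\end{equation}
and the last of these rules is in turn replaced as in \eqref{r:and}. Each replacement uses its own fresh predicates $S$, $\mathit{Src}$, $\mathit{Cyc}$, and $S$ is declared transitive.

The ontology $\cT$ consists of \eqref{r:tape}, \eqref{r:step}, these replacements, the transitivity assertions, and the rule $[s](x)\to Z(x,c)$ for each accepting letter $s$. The query is $Q=Z(d_0,c)$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
First, let $w\in L$. Since $S$ is transitive, each replacement implies the rule it replaces. So $\cA$ maps into every model of $D_w$ and $\cT$, and Lemma~\ref{lem:run} gives $Z(d_0,c)$ in that model.

Second, let $w\notin L$. We extend $\cA$ to a countermodel. Add the element $c$ and put it into every unary predicate except $E_0,E_1$.

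Consider a group \eqref{r:ex}. Let $S$ be the transitive closure of the edges demanded by its first two rules. Apart from $c$, let $\mathit{Src}$ contain the sources of $R$, and let $\mathit{Cyc}$ contain the elements with an $S$-loop. For each of the four relevant kinds of rules in \eqref{r:horn}, no source of $R$ in $\cA$ is a target of $R$ or satisfies $A$. Hence the edges leaving a source $e$ lead only to its $R$-successors. Such a successor has an outgoing edge only if it satisfies $A$. So if $e$ has an $S$-loop, it has an $R$-successor in $A$, and $A'(e)$ already holds in $\cA$. Thus all four rules of \eqref{r:ex} hold.

Consider next a group \eqref{r:and}. The rule it replaces holds in the structure defined so far. Again let $S$ be the transitive closure of the demanded edges. An element $e\ne c$ has a loop only if it has both an outgoing and an incoming edge. Then $A(e)$ and $A'(e)$ hold, and so does $A''(e)$.

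Finally add $Z(e,c)$ for each $e$ with an accepting letter. By Lemma~\ref{lem:run}, this adds only $Z(c,c)$. The element $c$ triggers neither \eqref{r:tape} nor \eqref{r:step}. We have obtained a model of $D_w$ and $\cT$ in which $Q$ fails.
\end{proof}

The construction has two constant-free consequences. The second concerns sticky rules \cite{cgp}, whose combination with transitivity was proposed for study in \cite{bbmr}.

\begin{corollary}
Atomic query entailment is undecidable for
\begin{enumerate}
\item[(a)] constant-free linear TGDs with two transitive predicates, extended with $\mathcal{EL}$ inclusions $A\sqcap A'\sqsubseteq A''$ and $\exists R.A\sqsubseteq A'$;
\item[(b)] constant-free sticky sets of TGDs with transitivity assertions.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), use \eqref{r:tape}--\eqref{r:horn} without $Z$. Add $[s](x)\to\mathit{Acc}(x)$ for accepting $s$, and ask for $\exists x\,\mathit{Acc}(x)$.

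For (b), add $\mathit{Hub}(c)$ to the database. In each rule of $\cT$ that mentions $c$, replace $c$ by a variable $h$ and add $\mathit{Hub}(h)$ to the body. The proof above still applies, with $\mathit{Hub}=\{c\}$ in the countermodel.

To check stickiness, one marks each body variable that is missing from some head atom. One then repeatedly marks each body variable that occurs in its head at a position where some body has a marked variable. No marked variable may repeat in a body. Call a predicate \emph{passive} if it is $Z$, one of the predicates $S$, or a unary predicate other than $E_0,E_1,\mathit{Hub}$. A rule with a passive body atom has a single head atom, which is passive and contains all body variables. So no variable of such a rule is ever marked. The only bodies with a repeated variable are the passive atoms $S(x,x)$.
\end{proof}

\section{The upper bound for one transitive predicate}

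The reduction of \cite{fgm} uses three transitive predicates per counter and further ones for the states. Ours uses a fixed but large number. We now show that one is not enough for either lower bound. We do not determine the least number that suffices.

\begin{theorem}\label{thm:upper}
CQ entailment over LinTrans ontologies with one transitive predicate is \Exp-complete in combined complexity. Here arity is unbounded, and rules may have several head atoms and any number of constants.
\end{theorem}

Hardness is known: atomic query entailment under constant-free linear rules of unbounded arity and one transitivity rule is \Exp-hard \cite{bbmt}. For the upper bound we show, in the spirit of the termination argument in \cite{bbmr}, that rewritings need not grow. We do not assume their safety condition.

Let $D,\cT,Q$ be the input, $T$ the transitive predicate, and $C$ the set of all constants in the input. We count $C$ among the elements of every instance. Write $s\le t$ if $s=t$ or $T(s,t)$. A $T$-atom is \emph{short} if it contains at most one distinct term outside $C$. An atom $T(s,t)$ \emph{factors} in an instance if that instance contains $T(s,c)$ and $T(c,t)$ for some $c\in C$.

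Let $B$ be a fresh binary predicate. For a database or query $F$, let $F^B$ be $F$ with $T$ renamed to $B$ and variables read as nulls. Let $\Sigma$ be the set of TGDs of $\cT$, with $T$ renamed to $B$ in bodies and heads. The \emph{weak ontology} $\cW$ consists of $\Sigma$, transitivity of $T$, and
\[ B(x,y)\to T(x,y),\qquad T(s,t)\to B(s,t)\quad\text{for } s,t\in C\cup\{x\}. \]
Thus an atom obtained by transitivity triggers rules only if it is short. The models of $\cT$ are the models of $\cW$ with $B=T$.

\begin{lemma}\label{lem:glue}
Let $I$ and $G_j$, $j\in J$, be models of $\cW$. Let $P_j\supseteq C$ be the set of elements shared by $G_j$ and $I$, and call the other elements of $G_j$ \emph{new}. Assume that different $G_j$ share no new elements, and that $G_j$ and $I$ have the same $T$-atoms over $P_j$. Let $I'$ be the union of all these instances, with $T$ transitively closed. Then:
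\begin{enumerate}
\item[(i)] $T$ is unchanged on the elements of $I$ and on those of each $G_j$.
\item[(ii)] If $T(z,e)\in I'$, where $z$ is a new element of $G_j$ and $e$ is not, then $T(z,p)\in G_j$ and $p\le e$ for some $p\in P_j$. The same holds with directions reversed.
\item[(iii)] $I'$ is a model of $\cW$.
\end{enumerate}
\end{lemma}

\begin{proof}
A $T$-path enters and leaves the new elements of $G_j$ through $P_j$. A stretch within $G_j$ between two elements of $P_j$ can be replaced by one atom of $I$. This gives (ii), and (i) for $I$. An excursion out of $G_j$ starts and ends in $P_j$, so it can now be replaced by an atom of $I$ over $P_j$, which belongs to $G_j$. This completes (i). By (i), each short $T$-atom lies in one of the parts. All rules except transitivity are linear, so (iii) follows.
\end{proof}

The weak ontology has tree-like models and can be handled by the usual saturation technique for guarded rules \cite{cgk}.

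\begin{lemma}\label{lem:weak}
Given $\cW$, a finite instance $F$ and a CQ $q$, one can decide $F,\cW\models q$ in exponential time.
\end{lemma}

\begin{proof}
Let $N$ be the input size. A \emph{bag} is an instance with at most $N$ nulls and at most $N$ atoms over predicates other than $B,T$. Up to renaming there are exponentially many bags. Apply a rule of $\Sigma$ to an atom of a bag $X$, using fresh nulls. The \emph{interface} consists of $C$ and the images of the variables shared by body and head. The resulting head, together with the $T$-atoms of $X$ over the interface, is a bag, called a \emph{child} of $X$.

We compute a table $X\mapsto\widehat X$. Start with $\widehat X=X$ and repeat two operations until nothing changes: close $\widehat X$ under $\cW\setminus\Sigma$; and for each child $Y$ of $\widehat X$, copy into $\widehat X$ the $T$-atoms of $\widehat Y$ over the interface. Each entry grows polynomially many times, so this takes exponential time. By induction, every homomorphism from $X$ to a model of $\cW$ is also one from $\widehat X$.

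Form a tree with root $\widehat F$, in which the successors of $\widehat X$ are the bags $\widehat Y$ for the children $Y$ of $\widehat X$. Let $U$ be its union, with $T$ transitively closed. Adjacent nodes have the same $T$-atoms over their interface. Shortening paths as in Lemma~\ref{lem:glue} shows that the closure adds no atom within a node. So $U$ is a model of $F$ and $\cW$. By construction it maps into every such model. It remains to test whether $q$ maps into $U$.

An alternating procedure descends the tree. It keeps the current bag and a set of atoms over the elements of that bag and the variables of $q$, initially $q$ itself. In one step it:
\begin{enumerate}
\item substitutes elements of the bag for some variables;
\item replaces some $T$-atoms by paths of at most three $T$-atoms whose inner vertices are in the bag;
\item deletes the atoms that belong to the bag;
\item distributes the other atoms among the successors, so that atoms sharing a variable stay together and their non-variable terms lie in the respective interface.
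\end{enumerate}
It then branches universally, and accepts on an empty set of atoms.

An accepting run clearly yields a homomorphism. Conversely, given a homomorphism, fix for each atom a witnessing node or a witnessing $T$-path. Cut each path at its first and last element in the current bag. The middle part is empty or can be replaced by an atom of the bag, and each remaining part lies in the subtree of one successor. Induction on the depth of the witnesses gives an accepting run.

No variables are ever added, and the only added atoms are binary. So there are exponentially many configurations, and acceptance is decidable in exponential time.
\end{proof}

We turn to the atoms that $\cW$ does not use. Let $I$ be a model of $\cW$ in which $T$ is the transitive closure of $B$. A pair $(x,y)$ is \emph{open} if $T(x,y)\in I$ and $B(x,y)\notin I$. Then $x,y$ are distinct nulls. Let $P=C\cup\{x,y\}$, and let $\tau$ be the set of $T$-atoms of $I$ over $P$.

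The \emph{gadget} $G$ of $(x,y)$ is the chase of $\tau\cup\{B(x,y)\}$ under $\cW$, built in the following order. Start with $\tau\cup H$, where $H$ is the $\Sigma$-chase of $B(x,y)$. Then repeatedly and fairly pick a short atom $T(s,t)$ and attach a fresh $\Sigma$-chase of $B(s,t)$. At every stage, $T$ is the transitive closure of $\tau$ and the $B$-atoms.

A new element $z$ of $G$ is \emph{replaceable} if, for some element $z'$ of $I$, substituting $z'$ for $z$ maps all $T$-atoms of $G$ over $P\cup\{z\}$ into $I$. It is \emph{detached} if every $T$-atom between $z$ and $x$ or $y$, in either direction, factors in $G$.

\begin{lemma}\label{lem:key}
The $T$-atoms of $G$ over $P$ are exactly those of $\tau$. Every new element of $G$ is replaceable or detached.
\end{lemma}

The gadget need not map into $I$ while fixing $x$ and $y$. We use three maps and let them vote, an idea borrowed from majority operations in constraint satisfaction \cite{fv}.

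\begin{proof}
Take a $B$-path $x=x_0,x_1,\ldots,x_m=y$ in $I$. Since the pair is open, $m\ge2$.

If $T(y,x)\in I$, then $x_1$ and $y$ lie on a common $T$-cycle and are interchangeable in all $T$-atoms. The map $x\mapsto x$, $y\mapsto x_1$ extends to a homomorphism $G\to I$, which proves both claims. From now on let $T(y,x)\notin I$.

\emph{Three maps on $H$.} For nulls of $H$, write $z\preceq z'$ if $H$ has a $B$-path from $z$ to $z'$, possibly empty, that avoids constants. For each $i$, the map $(x,y)\mapsto(x_{i-1},x_i)$ extends to a homomorphism $H\to I$. So $y\preceq x$ would give $T(x_i,x_{i-1})$ for all $i$, and hence $T(y,x)$. Thus $y\not\preceq x$.

Call a null $z$ of $H$ \emph{low} if $z\preceq y$ and $y\not\preceq z$. Call it \emph{high} if $x\preceq z$ and it is not low. Then $x$ is low and $y$ is high. The low nulls are closed downwards under $\preceq$, and the high ones upwards.

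Let $\pi_1,\pi_2\colon H\to I$ be homomorphisms sending $(x,y)$ to $(x_0,x_1)$ and to $(x_{m-1},x_m)$, respectively. Let $\pi_3$ fix the constants and set
\[ \pi_3(z)=\begin{cases}\pi_1(z)&\text{if $z$ is low},\\ \pi_2(z)&\text{if $z$ is high},\\ x_1&\text{for the other nulls.}\end{cases} \]
For low $z$ and high $z'$ we have $\pi_1(z)\le x_1\le x_{m-1}\le\pi_2(z')$. Therefore $z\preceq z'$ implies $\pi_3(z)\le\pi_3(z')$ for all nulls of $H$. Moreover,
\begin{equation}\label{eq:ports}
\pi_1(x)=\pi_3(x)=x,\qquad \pi_2(y)=\pi_3(y)=y.
\end{equation}

\emph{Good atoms.} Call $T(s,t)$ \emph{good} if
\begin{itemize}
\item $T(\pi_i(s),\pi_i(t))\in I$ for at least two values of $i$, and
\item when $s,t$ are both nulls, $\pi_i(s)\le\pi_i(t)$ for all three values of $i$.
\end{itemize}
If $T(s,e)$ and $T(e,t)$ are good, then so is $T(s,t)$, except possibly when $e$ is a constant and $s,t$ are nulls. Indeed, if $s,t$ are constants, the two majorities share an index, and so $T(s,t)\in I$. In the other permitted cases, one of the two atoms joins two nulls or two constants. That atom gives $\le$ for all three indices, and the other supplies the majority. If all three terms are nulls, both atoms give $\le$ for all indices.

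We extend the three maps to $G$ stage by stage, keeping the invariant that \emph{every $T$-atom follows by transitivity from good $T$-atoms of the same stage}. By composing along a path, starting from a constant end if there is one, the invariant implies:
\begin{equation}\label{eq:inv}
\begin{gathered}
\text{a $T$-atom containing a constant is good;}\\
\text{a $T$-atom between nulls is good or factors.}
\end{gathered}
\end{equation}
The invariant holds at the start. The $B$-atoms of $H$ give good $T$-atoms, by the indices $1,2$ and monotonicity of $\pi_3$. This covers $T(x,y)$. The other atoms of $\tau$ are short, and are good by \eqref{eq:ports}.

Suppose we attach the $\Sigma$-chase $K$ of $B(s,t)$ for a short atom $T(s,t)$. Let $z$ be the null in this atom, if it has one.

Case 1: $T(s,t)$ is good. For each $i$ with $T(\pi_i(s),\pi_i(t))\in I$, this image is short, so $B(\pi_i(s),\pi_i(t))\in I$. Extend $\pi_i$ by a homomorphism $K\to I$, using the same one for indices that agree on $z$. At most one index $i$ remains, and only if $z$ exists. For that index, map all fresh nulls of $K$ to $\pi_i(z)$. Every $B$-atom of $K$ now gives a good $T$-atom.

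Case 2: $T(s,t)$ is not good. By \eqref{eq:inv}, it is $T(z,z)$, and there are good atoms $T(z,c)$ and $T(c,z)$ for some $c\in C$. Hence $T(c,c)$ and $B(c,c)$ are in $I$. Take a homomorphism $K\to I$ with $z\mapsto c$, and let all three maps agree with it on the fresh nulls. The $B$-atoms of $K$ that avoid $z$ give good $T$-atoms. For $B(z,e)$ with $e\ne z$, the atom $T(c,e)$ is present at the new stage and is good. Together with $T(z,c)$ it gives $T(z,e)$. Atoms $B(e,z)$ are symmetric. So the invariant is preserved.

\emph{Roots.} Let each null of $H$ be its own \emph{root}, and let the fresh nulls of $K$ inherit the root of $z$. They have no root if $z$ does not exist or has none. In both cases above, two maps that agree on $z$ agree on the fresh nulls. So $\pi_3=\pi_1$ on nulls with a low root, and $\pi_3=\pi_2$ on nulls with a high root.

A $B$-atom or atom of $\tau$ between distinct nulls is an edge of $H$ or lies within one attached chase. Hence, if $T(z,p)$ with $p\in\{x,y\}$ and $z$ a null does not factor, then $z$ has a root $r\preceq p$. Likewise, if $T(p,z)$ does not factor, then $z$ has a root $r$ with $p\preceq r$.

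\emph{The first claim.} A good short atom over $P$ is in $I$, by \eqref{eq:ports}. With \eqref{eq:inv}, this covers the atoms over $P$ that contain a constant. By transitivity in $I$, it also covers those that factor. What remains is $T(x,y)$, which is in $\tau$, and a good atom $T(y,x)$. The latter would give $y=\pi_3(y)\le\pi_3(x)=x$, which is excluded.

\emph{The second claim.} Let $z$ be new and not detached. Its root $r$ is $\preceq$-comparable with $x$ or $y$, so $r$ is low or high. Thus two of the three maps send $z$ to $z'=\pi_3(z)$. Every good short atom containing $z$ therefore holds for $z'$ in $I$. By \eqref{eq:inv} and the first claim, so does every atom over $P\cup\{z\}$ that factors. It remains to check the good atoms between $z$ and $x$ or $y$ that do not factor.

If $r$ is low, such an atom holds at index $1$ or $3$. Atoms with $x$ then hold for $z'$ by \eqref{eq:ports}. The atom $T(z,y)$ gives $T(z',x_1)$ or $T(z',y)$, so $T(z',y)$ either way. The atom $T(y,z)$ would require $y\preceq r$, which is false.

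If $r$ is high, use the indices $2,3$. Atoms with $y$ hold for $z'$ by \eqref{eq:ports}. The atom $T(x,z)$ gives $T(x_{m-1},z')$ or $T(x,z')$, so $T(x,z')$ either way. The atom $T(z,x)$ would require $r\preceq x$, which would make $r$ low. So $z$ is replaceable.
\end{proof}

Let $I_0$ be the chase of $D^B$ under $\cW$. Obtain $I_{k+1}$ from $I_k$ by adding the gadgets of all open pairs and closing $T$ transitively. By Lemma~\ref{lem:key}, Lemma~\ref{lem:glue} applies. So each $I_k$ is a model of $\cW$ in which $T$ is the transitive closure of $B$. The union of all $I_k$ satisfies $B=T$ and is a model of $D$ and $\cT$. Hence every entailed CQ maps into some $I_k$.

Queries below are over the original signature, with constants from $C$. A \emph{link} of a query is an unordered pair of distinct variables that occur together in a $T$-atom. The \emph{weight} of a query is its number of links plus its number of non-$T$ atoms. Connected components are taken with respect to shared variables, so each ground atom is a component by itself.

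Call a query \emph{small} if it is connected and has weight at most $\max(1,|Q|)$. A small query has polynomially many variables, and hence polynomially many atoms. Write $q'\rhd q$ if $D^B\cup q'^B,\cW\models q$.

\begin{lemma}\label{lem:descent}
If a small query $q$ maps into $I_{k+1}$, then some query $q'\rhd q$ maps into $I_k$ and has only small components. The size of $q'$ is bounded by a fixed polynomial in the size of $D,\cT,Q$.
\end{lemma}

\begin{proof}
Choose $h\colon q\to I_{k+1}$ that maps as few variables as possible outside $I_k$. A variable \emph{lies in} a gadget if its image is a new element of that gadget. For each non-$T$ atom of $q$ whose image is not in $I_k$, pick a gadget containing the image and call it \emph{busy}. A gadget is also busy if both ends of some link lie in it.

Call a variable $v$ \emph{loose} if it lies in a gadget $G$ that is not busy. Then $v$ occurs only in $T$-atoms, and no variable linked to $v$ lies in $G$. If $h(v)$ were replaceable by $z'$, then by Lemma~\ref{lem:glue}(i,ii) we could change $h(v)$ to $z'$, contrary to the choice of $h$. So $h(v)$ is detached. By Lemma~\ref{lem:glue}(ii), each atom $T(v,u)$ of a link at $v$ has a constant $c$ with $T(h(v),c)$ and $c\le h(u)$. The same holds for $T(u,v)$ with directions reversed.

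Let $F\subseteq I_k$ consist of the following atoms.
\begin{enumerate}
\item The images of non-$T$ atoms of $q$ that belong to $I_k$.
\item The set $\tau$ of each busy gadget.
\item For each link $\{u,v\}$ that has no loose end and does not lie within one gadget, the $T$-atoms of $I_k$ over $\{p,p'\}$, chosen as follows. Say $T(u,v)\in q$. Lemma~\ref{lem:glue}(ii) gives elements $p,p'$ of $I_k$ with $h(u)\le p\le p'\le h(v)$. Here $p=h(u)$ if $h(u)$ is in $I_k$, and otherwise $p$ is in the set $P$ of the gadget of $u$. The same applies to $p'$ and $v$.
\item All short $T$-atoms of $I_k$ whose terms are constants, images of variables, or elements used above.
\end{enumerate}
Read $F$ as a query, with nulls as variables. Each non-$T$ atom and each link of $q$ contributes at most one to its weight, either directly or through a busy gadget. So the weight of $F$ is at most that of $q$.

Let $q'$ be $F$ together with, for each gadget containing a loose variable, a copy of its set $\tau$ on two fresh variables. Each copy has weight one. So $q'$ has small components and polynomial size, and it maps into $I_k$.

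Let $K$ be the chase of $D^B\cup q'^B$ under $\cW$. It contains $F$. It also contains $\tau\cup\{B(x,y)\}$ for each busy gadget, so that gadget maps into $K$ fixing $P$. A gadget containing a loose variable maps into $K$ over its copy of $\tau$. Define $h'(v)$ by applying to $h(v)$ the map of the gadget in which $v$ lies. If there is no such gadget, let $h'(v)=h(v)$.

We check that $h'$ maps $q$ into $K$. The image under $h$ of a non-$T$ atom is in $F$ or in a busy gadget, so it is preserved. By Lemma~\ref{lem:glue}(i) and item 4, all ground $T$-atoms of $I_{k+1}$ are in $K$, and every $T$-atom of $I_{k+1}$ over $C\cup\{h(v)\}$ holds for $h'(v)$. This covers the $T$-atoms of $q$ with at most one variable. It also covers the links with a loose end, since these pass through constants. Links within a gadget are preserved by Lemma~\ref{lem:glue}(i).

For a link from item 3, the path through $p$ and $p'$ gives $T(h'(u),h'(v))$. If $q$ also contains $T(v,u)$, then $h(u),p,p',h(v)$ lie on a $T$-cycle. By Lemma~\ref{lem:glue}(i), the reversed path then lies in the same gadgets and in $F$. Hence $q'\rhd q$.
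\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We mark small queries, up to renaming of variables, until nothing changes. A query $q$ is marked if $q'\rhd q$ for some $q'$, possibly empty, that obeys the size bound of Lemma~\ref{lem:descent} and has only marked components. There are exponentially many pairs $(q',q)$, and Lemma~\ref{lem:weak} tests each in exponential time.

First, every marked query is entailed by $D$ and $\cT$. This follows by induction, because every model of $\cT$ becomes a model of $\cW$ on setting $B=T$.

Second, every entailed small query $q$ is marked. It maps into some $I_k$, and we use induction on $k$. For $k=0$ we have $\emptyset\rhd q$, and Lemma~\ref{lem:descent} gives the induction step.

The components of $Q$ are small, so $D,\cT\models Q$ if and only if all of them are marked.
\end{proof}

\begin{thebibliography}{10}

\bibitem{abbv}
A.~Amarilli, M.~Benedikt, P.~Bourhis, and M.~Vanden~Boom.
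Query answering with transitive and linear-ordered data.
\emph{J. Artif. Intell. Res.}, 63:191--264, 2018.

\bibitem{andrew}
B.~Andrew.
Guarded existential rules with transitivity: a survey.
Project report, University of Edinburgh, 2021.

\bibitem{bbmr}
J.-F. Baget, M.~Bienvenu, M.-L. Mugnier, and S.~Rocher.
Combining existential rules and transitivity: next steps.
In \emph{IJCAI}, 2015. Revised version: arXiv:1504.07443.

\bibitem{bbmt}
J.-F. Baget, M.~Bienvenu, M.-L. Mugnier, and M.~Thomazo.
Answering path queries under linear and guarded existential rules.
\emph{J. Artif. Intell. Res.}, 86, Article 41, 2026. arXiv:2607.22636.

\bibitem{cgk}
A.~Cal\`i, G.~Gottlob, and M.~Kifer.
Taming the infinite chase: query answering under expressive relational constraints.
\emph{J. Artif. Intell. Res.}, 48:115--174, 2013.

\bibitem{cgp}
A.~Cal\`i, G.~Gottlob, and A.~Pieris.
Towards more expressive ontology languages: the query answering problem.
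\emph{Artif. Intell.}, 193:87--128, 2012.

\bibitem{fv}
T.~Feder and M.~Y. Vardi.
The computational structure of monotone monadic SNP and constraint satisfaction: a study through Datalog and group theory.
\emph{SIAM J. Comput.}, 28(1):57--104, 1998.

\bibitem{fgm}
C.~Feier, T.~Gogacz, and F.~Murlak.
Answering conjunctive queries over linear existential rules with transitivity.
arXiv:2611.13138, 2026.

\bibitem{gpt}
G.~Gottlob, A.~Pieris, and L.~Tendera.
Querying the guarded fragment with transitivity.
In \emph{ICALP}, 2013.

\bibitem{kieronski}
E.~Kiero\'nski.
Results on the guarded fragment with equivalence or transitive relations.
In \emph{CSL}, 2005.

\end{thebibliography}

\end{document}
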